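# The Completeness of Algorithmic Luckiness

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic luckiness framework of Herbrich and Williamson (2002) shows that a learning algorithm generalises if it can reach only a few hypotheses from a double sample. We prove a converse. Suppose that an algorithm satisfies a generalisation error bound with complexity term $d$, possibly data dependent, for every bounded loss and every sample of $m$ independent examples. Then, apart from a small fraction of swaps, it reaches at most $2(em/d)^{3d}$ hypotheses from any double sample. The exponent is optimal up to a constant. We show further that the algorithm must compress: its exact output is reproduced by running it on $O(d\log(em/d))$ of its training examples, completed by ghost examples which are selected by a message of the same order of length. Consequently one compression bound matches every such generalisation error bound up to logarithmic factors. Finally, for algorithms which ignore the order and multiplicity of the examples, we show that a bound for iid samples is enough.

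## 1. Introduction

There are several ways to prove that a given algorithm does not overfit. One can show that its output is determined by a few examples (Littlestone and Warmuth, 1986), that it has a short description, or that it is differentially private (Dwork et al., 2015). Herbrich and Williamson (2002) proposed to count the hypotheses which the algorithm produces when training and ghost examples are exchanged. All these conditions are sufficient. For uniform convergence more is known, since a small growth function is also necessary (Vapnik and Chervonenkis, 1971). Is the same true of algorithms, or can an algorithm generalise for a reason which no counting argument detects?

For one fixed loss the count can be misleading, because the training sample can be appended to a hypothesis without changing its loss. Counting hypotheses gives a bound for *every* bounded loss, so a converse has to start from a bound of that kind. In this paper we show that every such bound for independent examples, however it was proved, forces the count to be small. We assume nothing about the hypothesis space or about how the algorithm works.

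Our two main theorems say that generalisation implies luckiness and that luckiness implies compression (Section 5). Both hold at finite sample sizes, with high probability, and for data dependent bounds. Together they give a universal generalisation error bound, and a necessary and sufficient condition for an algorithm to generalise. Section 6 shows by examples which features of the results cannot be improved. Section 7 treats iid samples.

### 1.1 Notation and Background

We write $[m]=\{1,\dots,m\}$, and $\boldsymbol z_J$ for the restriction of a vector to $J\subseteq[m]$. The symbols $\log$ and $\ln$ denote the binary and the natural logarithm, and $t_+=\max(t,0)$. Entropy $H$ and relative entropy $\mathrm{KL}$ are in bits unless stated otherwise. The integral of $g$ under a measure $Q$ is $Qg$. The letter $C$ stands for a universal constant whose value may change. All sets and functions are assumed measurable.

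We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $X_1,\dots,X_n\le1$ are independent and centred with total variance $v$, then
$$\mathbf P\Big(\sum_i X_i>\sqrt{2vt}+t/3\Big)\le e^{-t}.$$

## 2. The Learning Model

Let $\mathcal Z$ be a set of examples and $\mathcal W$ a set of hypotheses. A deterministic algorithm is any map $\mathcal A:\mathcal Z^m\to\mathcal W$. A randomised algorithm returns $w$ with probability $p(w|\boldsymbol z)$, and in this case we take $\mathcal W$ to be countable. For a deterministic algorithm $p(w|\boldsymbol z)$ is zero or one. The output is denoted by $W$.

The training sample $\boldsymbol z$ is drawn from a product measure $P=P_1\times\dots\times P_m$. Accordingly, a *loss* is a sequence $l$ of functions $l_i:\mathcal W\times\mathcal Z\to[0,1]$. We call it *ordinary* if all the $l_i$ are equal.

**Definition 1 (Prediction error, training error and variance)** *For a hypothesis $w$ let*
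$$R_l[w]=\frac1m\sum_{i}P_il_i(w,\cdot),\qquad \widehat R_l[w,\boldsymbol z]=\frac1m\sum_i l_i(w,z_i),\qquad V_l[w]=\frac1m\sum_i\operatorname{var}_{P_i}l_i(w,\cdot).$$

**Definition 2 (Valid complexity)** *A function $D:\mathcal Z^m\to[1,m]$ is a* valid complexity *for $\mathcal A$ at level $\delta$ if for every product measure and every loss, with probability at least $1-\delta$,*
$$R_l[W]\le\widehat R_l[W,\boldsymbol z]+\sqrt{\frac{V_l[W]\,D}{m}}+\frac Dm,\qquad D=D(\boldsymbol z).\tag{1}$$

Any bound of the form $R_l\le\widehat R_l+\varepsilon(\boldsymbol z)$ with $1/m\le\varepsilon\le1$ is a special case, with $D=m\varepsilon$. For constant $\varepsilon$, iid samples and ordinary losses, such a bound is the one-sided form of *robust* or *post hoc* generalisation (Cummings et al., 2016; Nissim et al., 2018).

## 3. A General Recipe for Converse Theorems

Our proofs reverse the classical symmetrisation argument in four steps.

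1. Fix a double sample and reveal, in random order, which member of each pair was used for training. At each stage the training sample still has a product distribution, so the assumed bound applies.
2. A hypothesis reached by very few swaps must, at many stages, predict the unrevealed swaps. These predictions define a loss on which the algorithm overfits. Hence most swaps lead to hypotheses which are reached by many swaps.
3. Add a second ghost sample. A fourth moment inequality shows that the output is then reached by many of the $3^m$ possible selections of examples.
4. Most members of a large set of selections have many other members from which they differ almost everywhere. Any one of these reproduces the output and uses hardly any training examples.

Revealing coordinates in random order is familiar from the area theorem of coding theory (Ashikhmin et al., 2004) and from pinning lemmas (Montanari, 2008). Step 3 follows Bonami (1970), and step 4 adapts the sequential coupling of Marton (1986). The existence of one such pair of selections is the subject of intersection theorems (Frankl and Tokushige, 1999); we need to count them. Related structural results for noise stable sets are due to Keevash et al. (2024).

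## 4. The Algorithmic Luckiness Framework

A *double sample* $\boldsymbol u$ consists of $m$ pairs $(u_i^+,u_i^-)$. A *swap* $\boldsymbol s\in\{\pm1\}^m$ selects the training sample $\boldsymbol u_{\boldsymbol s}=(u_i^{s_i})_{i\le m}$.

Building on Shawe-Taylor et al. (1998), Herbrich and Williamson (2002) order the halves of a double sample by a luckiness function. They call this function $\omega$-small if the hypotheses learned from the luckier halves have a cover whose size is bounded by a function $\omega$ of the observed luckiness. Their bounds have $\log\omega$ as the complexity term. In their VC, compression and margin examples, $\omega$ has the form $(2em/d)^{O(d)}$. We use a pointwise version of the count, which also suits randomised algorithms.

**Definition 3 (Surprise)** *Given a double sample, let $q(w)=2^{-m}\sum_{\boldsymbol s}p(w|\boldsymbol u_{\boldsymbol s})$. If the swap $\boldsymbol s$ produces the output $W$, its* surprise *is*
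$$\iota=\log\frac{p(W|\boldsymbol u_{\boldsymbol s})}{q(W)}.$$

For a deterministic algorithm, $2^{-\iota}$ is the fraction of swaps with the same output. So the swaps with $\iota\le b$ reach at most $2^b$ hypotheses. Under a product measure, $\iota$ refers to the double sample formed by the training sample and an independent copy. Its mean is the conditional mutual information of Steinke and Zakynthinou (2020), who show that compression and privacy keep this mean small, and that a small mean implies generalisation.

Earlier converses are of a different kind. From learnability one can construct *another* algorithm which compresses (Board and Pitt, 1992; David et al., 2016; Moran and Yehudayoff, 2016; Cai et al., 2026), but this says nothing about the original algorithm. For consistent classifiers, Haghifam et al. (2021) characterise vanishing error by the information in the pattern of mistakes, which places no limit on the number of hypotheses. Ligett and Shenfeld (2019) characterise adaptive generalisation by a stability condition on the posterior distribution of a single example. None of these results shows that a given algorithm must be lucky or must compress.

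## 5. The Converse Theorems

**Theorem 4 (Generalisation implies luckiness)** *Let $D$ be a valid complexity for $\mathcal A$ at level $\delta$. For every double sample and a uniformly random swap $\boldsymbol s$,*
$$\mathbf E\Big(\iota-3D\log\frac{em}{D}\Big)_+\le m\delta,\qquad D=D(\boldsymbol u_{\boldsymbol s}).$$
*In particular, let $\mathcal A$ be deterministic. After a fraction of at most $m\delta$ of the swaps has been discarded, for every $d\in[1,m]$ the swaps with $D\le d$ reach at most*
$$\omega(d)=2\left(\frac{em}{d}\right)^{3d}$$
*different hypotheses.*

Thus the negative of any valid complexity is a luckiness function, and $\omega$ has the same form as in the known examples. The conclusion is stronger than $\omega$-smallness in that it counts hypotheses exactly and holds for every double sample. It is weaker in that it uses swaps only and discards a few of them. In the symmetrisation argument the discarded swaps merely add to the failure probability.

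We turn to compression. Let $\boldsymbol z^+$ and $\boldsymbol z^-$ be two ghost samples, that is, independent copies of $\boldsymbol z$. Let $\boldsymbol c_1,\boldsymbol c_2,\dots$ be an independent, uniformly random ordering of $\{\pm1\}^m$. A randomised algorithm is always run with one seed, which consists of independent standard exponential variables $\xi_w$. On input $\boldsymbol z$ it returns the minimiser of $\xi_w/p(w|\boldsymbol z)$. This has the correct distribution (Lemma 15).

**Definition 5 (Compression size)** *For $J\subseteq[m]$ and $1\le k\le2^m$, let $\boldsymbol z^{J,k}$ be the sample whose $i$th example is $z_i$ if $i\in J$, and the ghost example $z_i^{c_{k,i}}$ otherwise. The* compression size *is*
$$\kappa=\min\big\{|J|+\log k\;:\;\mathcal A(\boldsymbol z^{J,k})=\mathcal A(\boldsymbol z)\big\}.$$

Note that $\kappa\le m$. Reconstruction is exact, the reconstruction function is the algorithm itself, and no knowledge of $P$ is needed.

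**Theorem 6 (Luckiness implies compression)** *For every algorithm, every product measure and every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\kappa\le C\Big(\iota_++\log\frac2\eta\Big),$$
*where $\iota$ is the surprise on the double sample formed by $\boldsymbol z$ and $\boldsymbol z^+$.*

The proofs are in Appendices A.1 to A.4. The classical compression argument closes the circle.

**Theorem 7 (A universal bound)** *For every algorithm, every product measure and every $\delta\in(0,1)$, the following hold.*

1. *For every loss, (1) holds with probability at least $1-\delta$ when $D$ is replaced by*
$$D^*=2\kappa\ln\frac{4em}{\kappa}+2\ln\frac4\delta .$$
2. *If $D$ is any valid complexity at level $\delta$, then with probability at least $1-(m+1)\delta$,*
$$\kappa\le C\Big(D\log\frac{em}D+\log\frac2\delta\Big)\qquad\text{and}\qquad D^*\le C\Big(D+\log\frac2\delta\Big)\log^2(em).$$

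**Proof** For the first part we follow Littlestone and Warmuth (1986). Fix the ghost samples, the ordering and the seed. For each pair $(J,k)$ define $t$ by
$$e^{-t}=\delta\cdot2^{-|J|-1}\binom m{|J|}^{-1}\cdot\frac1{2k^2}.$$
These numbers sum to at most $\delta$. Given $\boldsymbol z_J$, the hypothesis $w=\mathcal A(\boldsymbol z^{J,k})$ is fixed. Since $t\ge|J|\ln2$, Bernstein's inequality for the remaining examples gives
$$m\big(R_l[w]-\widehat R_l[w,\boldsymbol z]\big)\le\sqrt{2t\,mV_l[w]}+t/3+|J|\le\sqrt{2t\,mV_l[w]}+2t$$
except with probability $e^{-t}$. The pair which attains $\kappa$ has $2t\le D^*$, so a union bound proves the claim.

For the second part, Theorem 4 and Markov's inequality give $\iota\le3D\log(em/D)+1$ except with probability $m\delta$. Now apply Theorem 6 with $\eta=\delta$. ■

The quantity $D^*$ needs ghost data and an exhaustive search, so it is not a practical error estimate. Its significance is that no method of proving bounds in the sense of Definition 2 can improve on compression by more than logarithmic factors. At the level of convergence the correspondence is exact.

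**Corollary 8 (A key theorem for algorithms)** *For a sequence of algorithms, one for each sample size $m$, the following are equivalent. All limits are in probability, uniformly over product measures.*

1. *$(R_l[W]-\widehat R_l[W,\boldsymbol z])_+\to0$, uniformly over losses.*
2. *$\iota_+/m\to0$.*
3. *$\kappa/m\to0$.*

**Proof** Under the first condition, for each $\varepsilon\in(0,1)$ the constant $\varepsilon m$ is valid at a level $\delta_m\to0$. Theorem 4 gives $\mathbf E(\iota/m-3\varepsilon\log(e/\varepsilon))_+\le\delta_m$, and the second condition follows. Theorem 6 with $\eta=1/m$ then gives the third. The third implies the first by Theorem 7 with $\delta=1/m$. ■

It follows that if two algorithms satisfy the first condition, so does the algorithm which runs both on the same sample. Indeed, one keeps $J_1\cup J_2$ and encodes $k_1$, $k_2$ and two bits per kept example in the message. The proof of the first part of Theorem 7 then applies. In contrast, Nissim et al. (2018) showed that robust generalisation for iid samples alone is not closed under composition.

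## 6. Examples

### 6.1 Block Sums

Our first example shows that the exponent in Theorem 4 has the right order.

**Proposition 9 (Optimality of the count)** *Let $\mathcal Z=\{0,1\}$, divide $[m]$ into $d$ equal blocks, and let $\mathcal A$ return the $d$ block sums. Then $\min(m,C(d+\ln(1/\delta)))$ is valid at level $\delta$. On the double sample whose pairs all equal $(0,1)$, every swap has $\iota\ge\frac d2\log\frac md$.*

**Proof** The last claim follows from $2^{-n}\binom nj\le n^{-1/2}$. For the first, fix $P$ and $l$, and measure relative entropy in nats. Let $Q_i$ be the law of $z_i$ given $W=w$. We use two facts about independent bits conditioned on their sum. They are negatively associated (Joag-Dev and Proschan, 1983), and the mean of each is non-decreasing in the sum (Efron, 1965).

Let $i$ lie in block $j$. By the second fact, $Q_i$ is a mixture of the laws of $z_i$ given $W_j\ge w_j$ and given $W_j\le w_j$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
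$$\sum_i\mathrm{KL}(Q_i\|P_i)\le\Gamma(w):=\sum_{j}\ln\frac1{\mathbf P(W_j\ge w_j)}+\sum_j\ln\frac1{\mathbf P(W_j\le w_j)}.$$
At $w=W$, each of the two sums has $d$ independent terms which are stochastically dominated by standard exponential variables. By the Cauchy–Schwarz inequality $\mathbf Ee^{\Gamma/4}\le2^d$. So $\Gamma\le4d+4\ln(2/\delta)$ with probability at least $1-\delta/2$.

Let $g_i=P_il_i(w,\cdot)-l_i(w,\cdot)$ and $0<\lambda\le1$. The variational formula for relative entropy and the inequality $\exp(e^t-1)\le1+t+4t^2$ for $|t|\le1$ give
$$\ln Q_ie^{\lambda g_i}\le Q_i(e^{\lambda g_i}-1)\le\mathrm{KL}(Q_i\|P_i)+4\lambda^2P_ig_i^2.$$
Separate the increasing from the decreasing $g_i$ by the Cauchy–Schwarz inequality. Negative association then gives
$$\mathbf E\big[e^{\lambda\sum_i g_i(z_i)/2}\,\big|\,W=w\big]\le\prod_i\big(Q_ie^{\lambda g_i}\big)^{1/2}.$$
Put $B=\Gamma(w)+2\ln(2/\delta)$. With conditional probability at least $1-\delta/2$ we obtain $\sum_ig_i(z_i)\le B/\lambda+4\lambda mV_l[w]$. For the best $\lambda$ this is at most $4\sqrt{BmV_l[w]}+2B$, which proves the claim. ■

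### 6.2 Polynomial Interpolation

Theorem 6 needs both ghost samples, even if the hypothesis may be reconstructed from $(J,\boldsymbol z_J,k)$ by an arbitrary randomised rule which does not depend on $P$.

**Proposition 10 (Two ghost samples are needed)** *Let $m$ be a large multiple of 6.*

1. *There is an algorithm which reaches at most three hypotheses from any double sample, such that every rule without ghost samples needs size at least $m/3$, with probability at least $1-2^{-m}$, under some product measure.*
2. *There are an algorithm and a family of iid distributions under which it reaches at most two hypotheses, such that every rule with one ghost sample needs size greater than $\sqrt m$, with probability at least $1/100$, under some member of the family.*

**Proof** Let $\mathbb F$ be a finite field with at least $8^m$ elements. There are at most $4^m$ pairs $(J,k)$ of size at most $m$.

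For the first part fix distinct $a_1,\dots,a_m\in\mathbb F$. The algorithm returns the polynomial $f$ of degree less than $m/3$ with $f(a_i)=z_i$ for all $i$, or the symbol $\perp$ if there is none. Among any three swaps, two agree in at least $m/3$ places. So at most two polynomials are reachable. Let $f$ be uniformly random and let $P$ be the point mass at $(f(a_i))_i$. A pair with $|J|<m/3$ yields $f$ with probability at most $1/|\mathbb F|$. Take a union bound and then fix $f$.

For the second part, let an example be a blank with probability $1/2$, and otherwise $(a,f(a))$ with $a$ uniform in $\mathbb F$. Here $f$ has degree less than $m/2$. The algorithm interpolates the first $m/2$ non-blank examples if they exist and have distinct abscissae. Otherwise it returns $\perp$. Only $f$ and $\perp$ are reachable.

By the central limit theorem, for large $m$ the following event has probability above $0.011$: the output is $f$, and the ghost sample has fewer than $m/2-\sqrt m$ non-blank examples. This event does not depend on $f$. When it occurs, a pair of size at most $\sqrt m$ gives the rule fewer than $m/2$ values of $f$. Conclude as before. ■

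### 6.3 The Order of the Examples

For general algorithms, Definition 2 cannot be restricted to iid samples and ordinary losses. Let $\mathcal Z=[0,1]$. Let $\mathcal A$ return $\perp$ if $z_{2j-1}=z_{2j}$ for some $j$, and otherwise the results of all the comparisons $z_{2j-1}<z_{2j}$.

For an iid sample without such ties, these results are independent of the multiset of examples. By Bernstein's inequality, (1) therefore holds for ordinary losses with $D=2\ln(2/\delta)$. Now take the uniform distribution. With probability $1/3$, independently for each $j$, one of the pairs $2j-1$ and $2j$ of the double sample lies between the two members of the other. The comparison is then a fair coin under swapping. So $\iota$ is of order $m$.

## 7. An Application to Identically Distributed Samples

Call a deterministic algorithm, defined for all sample sizes, a *set algorithm* if its output depends only on the set of distinct training examples. The maximum margin algorithm, the nearest neighbour rule and the centre of mass of version space are examples. For set algorithms the converse holds within the usual iid model.

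**Theorem 11 (Converse for iid samples)** *Let $\mathcal A$ be a set algorithm, let $M\ge m\ln(2em)$ and let $d\ge\max(1,\ln(1/\delta))$. Suppose that at sample size $M$, for every iid distribution and every ordinary loss, (1) holds with $D=d$ with probability at least $1-\delta$. Then at sample size $m$, for every iid distribution and every $\eta\in(0,1)$, with probability at least $1-8mM\delta-\eta$,*
$$\max(\iota,\kappa)\le C\Big(d\log^2(em)+\log\frac2\eta\Big).$$

The proof is in Appendix A.5. Its idea is that, for a set algorithm, revealed examples can be imitated by heavy atoms of an iid distribution.

In particular, suppose that a set algorithm generalises robustly in the sense of Cummings et al. (2016), with error $M^{-a}$ and failure probability $M^{-3}$ at each sample size $M$, where $0<a<1$. Then its compression size is $O(m^{1-a}\log^3m)$ with probability tending to one.

## 8. Conclusions

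We have shown that counting reachable hypotheses is a complete method for proving that an algorithm generalises for all bounded losses on independent examples. Any such bound implies a count of the form familiar from VC theory. The count implies that the algorithm compresses relative to two ghost samples, and compression gives the bound back up to logarithmic factors.

The results do not characterise generalisation for a single fixed loss, and we have not optimised the constants. It remains open whether the factor $\log^2(em)$ in Theorem 7 can be reduced by a different universal bound.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Let $\mathbf S$ be a uniform swap and $W$ the resulting output. For $F\subseteq[m]$ and $i\in F$ define
$$\mu_i^F(w,\boldsymbol s)=\mathbf E\big[S_i\,\big|\,W=w,\ S_j=s_j\text{ for all }j\notin F\big].$$
Set this to zero if the condition has probability zero. By Bayes' rule, the surprise at $(w,\boldsymbol s)$ is $\log(2^m\mathbf P(\mathbf S=\boldsymbol s\mid W=w))$. Expand this probability by the chain rule and average over all orderings of the coordinates. This gives
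$$\iota=\sum_{n=1}^m\binom mn^{-1}\sum_{|F|=n}\frac1n\sum_{i\in F}\log\big(1+s_i\mu_i^F\big).\tag{2}$$

Fix $F$ with $|F|=n$ and fix the swaps outside $F$. The training sample now has a product distribution. Its $i$th factor is uniform on the $i$th pair if $i\in F$, and is a point mass otherwise. Define a loss by
$$l_i(w,u_i^\pm)=\tfrac12\big(1\mp\mu_i^F\big)\qquad(i\in F),$$
and let it be zero elsewhere. This is well defined, because $\mu_i^F=0$ whenever $u_i^+=u_i^-$. Put $a=\sum_{i\in F}s_i\mu_i^F$ and $b=\sum_{i\in F}(\mu_i^F)^2$. Then
$$m(R_l-\widehat R_l)=a/2,\qquad mV_l=b/4 .$$
By validity, the event $B_F=\{a>\sqrt{Db}+2D\}$ has conditional probability at most $\delta$. Hence $\mathbf P(B_F)\le\delta$.

We have $\ln(1+t)\le t-t^2/4$ for $-1<t\le1$. So outside $B_F$,
$$\sum_{i\in F}\ln\big(1+s_i\mu_i^F\big)\le a-\frac b4\le\sqrt{Db}-\frac b4+2D\le3D .$$
Also, each logarithm in (2) is at most 1. Therefore in all cases
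$$\frac1n\sum_{i\in F}\log\big(1+s_i\mu_i^F\big)\le3\log(e)\min\Big(1,\frac Dn\Big)+\mathbb I_{B_F}.$$
Now $\sum_{n\le m}\min(1,D/n)\le\int_0^m\min(1,D/t)\,dt=D\ln(em/D)$. So (2) gives
$$\iota\le3D\log\frac{em}D+\sum_{n=1}^m\binom mn^{-1}\sum_{|F|=n}\mathbb I_{B_F}.$$
The last term has mean at most $m\delta$, which proves the first claim.

For the second claim, discard the swaps with $\iota>3D\log(em/D)+1$. By Markov's inequality they form a fraction of at most $m\delta$. The function $t\log(em/t)$ increases on $[1,m]$, so every remaining swap with $D\le d$ has $\iota\le\log\omega(d)$. ■

### A.2 A Coupling of Almost Disjoint Selections

Let $\mathbb Z_3$ be the integers modulo 3. For a distribution $p$ on $\mathbb Z_3$ put $\Phi(p)=\log3-H(p)$.

**Lemma 12 (One coordinate)** *For distributions $p,q$ on $\mathbb Z_3$ there are random variables $a\in\mathbb Z_3$, $\sigma\in\{\pm1\}$ and $\theta\in\{0,1\}$ such that $a\sim p$, $a+(1-\theta)\sigma\sim q$ and*
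$$\mathbf E\theta+1-H(\sigma\mid a)\le25\big(\Phi(p)+\Phi(q)\big).$$

**Proof** Let $\bar p=p-\frac13$, $\bar q=q-\frac13$ and $\tau^2=\|\bar p\|_2^2+\|\bar q\|_2^2$. A vector with zero sum has $\|\cdot\|_1^2\ge2\|\cdot\|_2^2$. So Pinsker's inequality gives $\tau^2\le(\Phi(p)+\Phi(q))\ln2$. Since $36\ln2<25$, it suffices to bound the left-hand side by $36\tau^2$. We use the fact that a sign with mean $t$ has entropy at least $1-t^2$.

Suppose $\tau>1/6$. Draw $a\sim p$ and $b\sim q$ independently. If $a=b$, let $\theta=1$ and let $\sigma$ be uniform. Otherwise let $\theta=0$ and $\sigma=b-a$. Given $a$, the mean of $\theta$ is $q_a$, and the mean of $\sigma$ has modulus at most $1-q_a$. So the left-hand side is at most $1<36\tau^2$.

Suppose $\tau\le1/6$. Let $\theta=0$, $\beta=(\bar p+2\bar q)/3$ and $t_a=\beta_{a+1}-\beta_{a-1}$. Give the pair $(a,\sigma)$ probability $(p_a+\sigma t_a)/2$. These numbers are positive, because $\|\beta\|_2^2\le5\tau^2/9$ and hence
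$$|t_a|\le\sqrt2\,\|\beta\|_2<0.18,\qquad p_a\ge\tfrac13-\sqrt{2/3}\,\tau>0.19 .$$
Clearly $a\sim p$. Since $\beta$ sums to zero,
$$\mathbf P(a+\sigma=b)=\frac{p_{b-1}+t_{b-1}+p_{b+1}-t_{b+1}}2=\frac{1-p_b+3\beta_b}2=q_b .$$
Finally, $1-H(\sigma\mid a)\le\sum_at_a^2/p_a\le3\|\beta\|_2^2/0.19\le9\tau^2$. ■

Let $\boldsymbol x\in F\subseteq\mathbb Z_3^m$ and $\boldsymbol\sigma\in\{\pm1\}^m$. Consider the sets $J$ for which the vector equal to $\boldsymbol x$ on $J$ and to $\boldsymbol x+\boldsymbol\sigma$ elsewhere lies in $F$. Let $j_F(\boldsymbol x,\boldsymbol\sigma)$ be the least size of such a set. For uniform $\boldsymbol\sigma$ put
$$c_F(\boldsymbol x)=-\log\mathbf E_{\boldsymbol\sigma}2^{-j_F(\boldsymbol x,\boldsymbol\sigma)}.$$
Enlarging $F$ can only decrease $c_F(\boldsymbol x)$.

**Lemma 13 (Large sets)** *Every non-empty $F\subseteq\mathbb Z_3^m$ contains a point with $c_F(\boldsymbol x)\le50\log(3^m/|F|)$.*

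**Proof** Let $\nu$ be uniform on $F$. We generate $(x_i,\sigma_i,\theta_i)$ and $y_i=x_i+(1-\theta_i)\sigma_i$ for $i=1,\dots,m$ in turn. Given the history $\mathcal F_{i-1}$, apply Lemma 12 to $p_i=\nu(\cdot\mid\boldsymbol x_{<i})$ and $q_i=\nu(\cdot\mid\boldsymbol y_{<i})$. Then $\boldsymbol x$ and $\boldsymbol y$ both have law $\nu$. In particular $\boldsymbol y\in F$, so $j_F(\boldsymbol x,\boldsymbol\sigma)\le\sum_i\theta_i$. The chain rule gives
$$\sum_i\mathbf E\big[\Phi(p_i)+\Phi(q_i)\big]=2\log(3^m/|F|).$$
Since conditioning reduces entropy,
$$H(\boldsymbol x,\boldsymbol\sigma)\ge\sum_iH(x_i,\sigma_i\mid\mathcal F_{i-1})=H(\boldsymbol x)+\sum_iH(\sigma_i\mid x_i,\mathcal F_{i-1}).$$
Summing the bounds of Lemma 12 therefore yields
$$\mathbf E\,j_F(\boldsymbol x,\boldsymbol\sigma)+m-H(\boldsymbol\sigma\mid\boldsymbol x)\le50\log(3^m/|F|).$$
By Jensen's inequality, $c_F(\boldsymbol x)\le\mathbf E_{\boldsymbol\sigma\sim\pi}j_F(\boldsymbol x,\boldsymbol\sigma)+m-H(\pi)$ for every distribution $\pi$ on $\{\pm1\}^m$. Take $\pi$ to be the law of $\boldsymbol\sigma$ given $\boldsymbol x$, and average over $\boldsymbol x$. ■

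### A.3 Two Auxiliary Results

For $f:\mathbb Z_3^m\to\mathbb R$ let $(\mathcal Tf)(\boldsymbol x)=\mathbf E_{\boldsymbol\sigma}f(\boldsymbol x+\boldsymbol\sigma)$, with $\boldsymbol\sigma$ uniform on $\{\pm1\}^m$.

**Lemma 14 (Fourth moment)** *Under the uniform measure, $\mathbf E(\mathcal Tf)^4\le(\mathbf Ef^2)^2$.*

**Proof** For $m=1$ write $f=a+g$ with $\mathbf Eg=0$ and $\mathbf Eg^2=v^2$. Then $\mathcal Tf=a-g/2$ and $|g|\le\sqrt2\,v$. Hence
$$\mathbf E(\mathcal Tf)^4\le a^4+\tfrac32a^2v^2+\tfrac1{\sqrt2}|a|v^3+\tfrac18v^4\le(a^2+v^2)^2 .$$
For larger $m$ let $\mathcal T'$ act on the first $m-1$ coordinates $\boldsymbol x'$. The case $m=1$, Minkowski's inequality and induction give, in this order,
$$\mathbf E(\mathcal Tf)^4\le\mathbf E_{\boldsymbol x'}\big(\mathbf E_{x_m}(\mathcal T'f)^2\big)^2\le\Big(\mathbf E_{x_m}\sqrt{\mathbf E_{\boldsymbol x'}(\mathcal T'f)^4}\Big)^2\le(\mathbf Ef^2)^2 .\qquad ■$$

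The next lemma is a discrete form of an argument of Li and El Gamal (2018).

**Lemma 15 (Exponential races)** *Let $p\ll q$ be distributions on a countable set, and let the $\xi_w$ be independent standard exponential variables. Let $W$ minimise $\xi_w/p(w)$. Let $\rho$ be the rank of $W$ when the numbers $\xi_w/q(w)$ are put in increasing order. Then $W\sim p$ and $\mathbf E[\rho\mid W=w]\le1+p(w)/q(w)$.*

**Proof** The joint density of the minimiser $w$ and the minimum $t$ is $p(w)e^{-t}$. Given both, each other $\xi_v$ is distributed as $tp(v)$ plus a standard exponential variable. So $v$ precedes $w$ with conditional probability at most $q(v)\,t\,p(w)/q(w)$. Sum over $v$ and average over $t$. ■

### A.4 Proof of Theorem 6

First let $\mathcal A$ be deterministic, and let $\varepsilon\in(0,1)$. Draw a table of independent examples $t_{i,a}\sim P_i$, for $i\in[m]$ and $a\in\mathbb Z_3$. Write $\boldsymbol t_{\boldsymbol x}=(t_{i,x_i})_i$. With independent uniform $\boldsymbol x\in\mathbb Z_3^m$ and $\boldsymbol r\in\{\pm1\}^m$, realise the three samples as
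$$\boldsymbol z=\boldsymbol t_{\boldsymbol x},\qquad\boldsymbol z^\pm=\boldsymbol t_{\boldsymbol x\pm\boldsymbol r}.$$
Fix the table. The algorithm partitions $\mathbb Z_3^m$ into classes with equal output. For a class $F$ put $\alpha_F=|F|/3^m$.

*The class of $\boldsymbol x$ is large.* Let $\boldsymbol o=\boldsymbol x-\boldsymbol r$, which is uniform. The swaps of $\boldsymbol z$ and $\boldsymbol z^+$ correspond to the points $\boldsymbol o+\boldsymbol\sigma$, and given $\boldsymbol o$ the point $\boldsymbol x$ is uniform among them. Put $\varphi_F=(\mathcal T\mathbb I_F)(\boldsymbol o)$. Then $\mathbf P(\boldsymbol x\in F\mid\boldsymbol o)=\varphi_F$, and $\varphi_F=2^{-\iota}$ when $\boldsymbol x\in F$. By Lemma 14,
$$\mathbf P\big(\boldsymbol x\in F,\ \alpha_F<\varepsilon\varphi_F^3\big)\le\frac{\varepsilon}{\alpha_F}\mathbf E\varphi_F^4\le\varepsilon\alpha_F .$$
Sum over the classes. Except with probability $\varepsilon$, the class $F$ of $\boldsymbol x$ has $\alpha_F\ge\varepsilon2^{-3\iota}$.

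*The number $c_F(\boldsymbol x)$ is small.* For a class $F$, let $B$ consist of its points with $c_F>50\log(1/(\varepsilon\alpha_F))$. We have $c_B\ge c_F$ on $B$. So Lemma 13, applied to $B$ if it is non-empty, shows that $|B|<\varepsilon|F|$. Combining this with the previous step, except with probability $2\varepsilon$,
$$c:=c_F(\boldsymbol x)\le150\,\iota+100\log(1/\varepsilon).$$

*A suitable message occurs early.* By the definition of $c$, a fraction of at least $2^{-c-1}$ of the sign vectors have $j_F(\boldsymbol x,\boldsymbol\sigma)\le c+1$. Given $\boldsymbol x$ and $\boldsymbol r$, the coordinatewise products $\boldsymbol r\boldsymbol c_k$ run through the sign vectors in uniformly random order. So the first $k$ with $j_F(\boldsymbol x,\boldsymbol r\boldsymbol c_k)\le c+1$ has mean at most $2^{c+1}$. It is therefore at most $2^{c+1}/\varepsilon$, except with probability $\varepsilon$. For this $k$ there is a set $J$ with $|J|\le c+1$ and $\mathcal A(\boldsymbol z^{J,k})=\mathcal A(\boldsymbol z)$. Hence, with probability at least $1-3\varepsilon$,
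$$\kappa\le2c+2+\log\frac1\varepsilon\le300\,\iota+201\log\frac1\varepsilon+2.\tag{3}$$

Now let $\mathcal A$ be randomised. Fixing the seed gives a deterministic algorithm, whose surprise we call $\iota'$. Apply Lemma 15 to $p(\cdot|\boldsymbol z)$ and the distribution $q$ of Definition 3. By Markov's inequality, the rank of the output satisfies $\rho\le(1+2^\iota)/\varepsilon$ except with probability $\varepsilon$.

Given the seed and the double sample, the ranking does not depend on the swap, and each rank belongs to one hypothesis. So the swaps with $2^{-\iota'}<\varepsilon/(2\rho^2)$ form a fraction of at most $\sum_{\rho\ge1}\varepsilon/(2\rho^2)<\varepsilon$. Hence, except with probability $2\varepsilon$,
$$\iota'\le2\iota_++3+3\log(1/\varepsilon).$$
Apply (3) with $\iota'$ in place of $\iota$, and take $\varepsilon=\eta/5$. ■

### A.5 Proof of Theorem 11

Draw a pool of $N=4m^2$ iid examples and let $Q$ be its empirical measure. Fix the pool. Let $\mathbf X\sim Q^m$ and $W=\mathcal A(\mathbf X)$. Let $\nu_j$ be the law of $X_{j+1}$ given $W$ and $X_1,\dots,X_j$. By the chain rule,
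$$\log\frac1{\mathbf P(W=w)}=\sum_{j=0}^{m-1}\mathbf E\big[\mathrm{KL}(\nu_j\|Q)\,\big|\,W=w\big].\tag{4}$$
The density $r=d\nu_j/dQ$ is at most $N$. So the term with $j=0$ is at most $\log N$.

Fix $j\ge1$ and the first $j$ examples $x_1,\dots,x_j$. Let $T$ be the set of these examples and let $n=m-j$. For each $w$ of positive conditional probability define
$$g=\frac{r-1}{r+1},\qquad\Delta=Q\,\frac{(r-1)^2}{r+1}.$$
Then $|g|\le1$, $Qg^2\le\Delta$ and $\nu_jg-Qg=\Delta$. Set $g=0$ for all other $w$ and outside the support of $Q$. Since $\mathcal A$ is a set algorithm, Bayes' rule shows that $r$, and hence $g$, is constant on $T$. We also have
$$\mathrm{KL}(\nu_j\|Q)\le3\Delta\log N.\tag{5}$$
Indeed, $r\ln r-r+1$ is at most $(r-1)^2\le4(r-1)^2/(r+1)$ when $r\le3$. It is at most $r\ln N\le3\ln(N)(r-1)^2/(r+1)$ when $r>3$.

We claim that
$$\sum_{i>j}\big(g(X_i)-Qg\big)\le(1+\sqrt2)\sqrt{dn\Delta}+3d\tag{6}$$
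outside an event $B_j$ of conditional probability at most $4M\delta$. Here $g$ and $\Delta$ are evaluated at $w=W$.

To prove this, draw $M$ iid examples from a mixture. Each comes from $Q$ with probability $n/M$, and is otherwise a uniformly chosen one of $x_1,\dots,x_j$. Let $E$ be the event that exactly $n$ draws come from $Q$ and that the other draws include all of $x_1,\dots,x_j$. The mode of the binomial count is $n$, and $je^{-(M-n)/j}\le1/2$. Hence $\mathbf P(E)\ge1/(2M+2)$. Given $E$, the draws from $Q$ can be identified with $X_{j+1},\dots,X_m$, and the output is $W$.

Let $g'=g\,\mathbb I_{\mathcal Z\setminus T}$, and apply the assumed bound to the mixture and the ordinary loss $(1-g')/2$. This loss has $MV_l\le n\Delta/4$. On $E$ the bound therefore gives
$$\sum_{i>j}\big(g'(X_i)-Qg'\big)\le\sqrt{dn\Delta}+2d,$$
and this fails with probability at most $(2M+2)\delta$ given $E$.

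By Bernstein's inequality, the number of $i>j$ with $X_i\in T$ is within $\sqrt{2dnQ(T)}+d$ of its mean, except with probability $2\delta$. The value $g_T$ of $g$ on $T$ satisfies $g_T^2Q(T)\le\Delta$. So $g-g'$ contributes at most $\sqrt{2dn\Delta}+d$. Since $M\ge2$, this proves (6).

The right-hand side of (6) is at most $n\Delta/2+6d$, and the left-hand side is always at most $2n$. Given $W$ and the first $j$ examples, the remaining examples are exchangeable. So the left-hand side has conditional mean $n\Delta$, and
$$\Delta\le\frac{12d}n+4\,\mathbf P(B_j\mid W,X_1,\dots,X_j).$$
Insert this in (5) and (4). Whenever $\sum_j\mathbf P(B_j\mid W=w)\le1$, we obtain
$$\log\frac1{\mathbf P(W=w)}\le\big(13+36\,d\ln(em)\big)\log N\le b:=70\,d\log^2(em).$$
By Markov's inequality, $W$ therefore lies in a fixed list of at most $2^b$ hypotheses, except with probability $4mM\delta$.

On any double sample, the swaps with output in this list and $\iota>b+\log(4/\eta)$ form a fraction of at most $\eta/4$. So for a double sample drawn from $Q$,
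$$\mathbf P\big(\iota>b+\log(4/\eta)\big)\le4mM\delta+\eta/4 .$$
Now average over the pool. With probability at least $1/2$ the $2m$ draws use distinct members of the pool. Conditionally on this, they are iid from the original distribution. Under that distribution the last probability is therefore at most $8mM\delta+\eta/2$. Theorem 6 with $\eta/2$ completes the proof. ■
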